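# Exact Limits on the Power of the Bootstrap-Averaged MAC Test in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The goodness-of-fit test of Jiang (2020) compares the data with $B$ samples drawn from the fitted model and averages the $B$ resulting Maximum Adjusted Chi-squared (MAC) statistics. We determine how much power these statistics can deliver. The setting is logistic regression with an intercept on a grid of $k$ sites, with between $\sqrt k$ and polynomially many responses per site, and with every observation used as a location. The model fails at $k^\lambda$ random sites, $0\le\lambda<1/2$. We find the exact detection boundary of the average. It stops improving at $B=k^{1/3}$, and it is then optimal only at $\lambda=5/18$. Against one wrong site it loses the factor $13/6-2/\sqrt3$, however large $B$ is. For polynomial $B$ we also find the exact boundary over all monotone rules for combining the statistics. For $\lambda\le1/4$ such a rule can be optimal if and only if $B\ge k^{3/8-o(1)}$. For $\lambda>5/18$ none is optimal, and none improves on the average.

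## 1 Introduction

A fitted model can be checked by simulating from it and applying a two-sample test to the real and simulated data. The simulated sample brings its own noise, so it is natural to simulate many times and average. Does this recover the lost power? If not, can another way of combining the repetitions do so? We answer both questions for the test of Jiang (2020), in logistic regression on a grid.

Consider first an example. We observe $m$ binary responses at each of $k$ sites, and the model is wrong at one unknown site, by $\sqrt{2r\log k}$ standard errors. The best test detects this when $r>1$. The MAC statistic with one simulated sample needs $r>2$, which means twice as many observations. One might expect infinitely many simulated samples to bring the threshold back to $1$. They bring it to
$$\frac{13}{6}-\frac{2}{\sqrt3}=1.01196\ldots,$$
and no choice of critical value does better. The gap is small here, but the corresponding ratio grows without bound as the exponent $\lambda$ in the number $k^\lambda$ of wrong sites approaches $1/2$.

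Jiang (2020) proves that one MAC statistic is $O(\sqrt{n\log k})$ under the null and of order $n$ under a fixed alternative, when cell probabilities are bounded below. That result does not describe weak alternatives or the role of $B$. The optimal boundary for sparse alternatives is due to Ingster (1997) and Donoho and Jin (2004); Arias-Castro and Wang (2015) treat counts. The closest work is Donoho and Kipnis (2022). They show that the boundaries of higher criticism and of the minimum p-value double when the null is replaced by a second sample. Our case $B=1$ is the analogue of their minimum p-value result.

Rules for combining dependent or repeated tests are studied by Vovk and Wang (2020), among others. Guo and Shah (2025) calibrate an aggregated statistic so that it matches the power obtained with its exact null distribution. We compute the detection boundary of this oracle test for MAC, and then optimize it over all monotone aggregations. To our knowledge, neither boundary was known.

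Two ideas in the proofs are borrowed. Bounding a variance by the overlap of the maximizers of two correlated Gaussian fields is the method of Chatterjee (2008). For independent coordinates, the resulting exponent $1/3$ is a known noise-stability exponent (de Klerk et al., 2004). Proving anti-concentration through an undetectable perturbation is the method of Chatterjee (2019).

Section 2 states the results, Section 3 evaluates them, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Limits of Statistical Model Assessment

### 2.1 Logistic Model

The covariate ranges over the grid $\mathcal X=\{1,\dots,k^{1/p}\}^p$, where $p$ is fixed and $k\to\infty$. Each site $j$ carries $m$ independent binary responses, and $n=mk$. The working model is
$$P(Y=1\mid \text{site } j)=\pi_j(\theta)=\{1+\exp(-\theta^\top\phi_j)\}^{-1},\qquad \theta\in\mathbb R^d,$$
fitted by maximum likelihood. Fix $\theta_0$, and put $\pi_j=\pi_j(\theta_0)$, $v_j=\pi_j(1-\pi_j)$ and $\omega=\sqrt{2\log k}$. Constants $c,C>0$ do not depend on $k$.

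**Assumption A.** The dimension $d$ is fixed, $|\phi_j|\le C$, and the first coordinate of $\phi_j$ is $1$. The eigenvalues of $k^{-1}\sum_j\phi_j\phi_j^\top$ are at least $c$. Also $\sqrt k\le m\le k^C$.

**Assumption B.** Under $H_0$ the success probabilities are $\pi_j$. Under $H_1$ they are $\pi_j+h_j\sqrt{v_j/m}$, where
$$h_j=\sqrt r\,\omega\,\sigma_j\,1\{j\in J\}.$$
Here $J$ is a uniformly random set of $\lceil k^\lambda\rceil$ sites, $0\le\lambda<1/2$, and the $\sigma_j$ are independent fair signs. We call $h$ a $(\lambda,r)$-signal.

A class of tests has *boundary* $\rho$ if both of the following hold.

- For $r<\rho$, every sequence of tests in the class has $E_1\varphi\le E_0\varphi+o(1)$.
- For $r>\rho$, some sequence in the class has $E_0\varphi\to0$ and $E_1\varphi\to1$.

Tests may depend on $\theta_0$, $\lambda$ and $r$, which makes the lower bounds stronger. Remark 1 deals with unknown $\theta_0$. The benchmark is the Ingster–Donoho–Jin boundary.

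**Lemma 1.** *Under Assumptions A and B, the class of all tests has boundary*
$$\rho^*(\lambda)=\begin{cases}(1-\sqrt\lambda)^2,&\lambda\le1/4,\\ 1/2-\lambda,&\lambda\ge1/4.\end{cases}$$

### 2.2 Two-sample Distribution Comparison

Draw new responses from the fitted model at the same covariates. In Jiang (2020), a pair of locations determines a ball $A$ of covariates and a ball of responses. These give four cells and a chi-squared statistic. We take every observation as a location, use Euclidean distance, and maximize over ordered pairs. (If the observations are listed in $m$ rounds through the sites, using only increasing pairs gives the same statistic except with probability at most $Ck^2e^{-cm}$.)

If the two locations have different responses, the local statistic is zero. Otherwise it equals
$$\sum_{F\in\{A,A^c\}}\frac{(U_F-U_F^*)^2}{2m|F|\,\tilde\pi_F(1-\tilde\pi_F)},\qquad \tilde\pi_F=\frac{U_F+U_F^*}{2m|F|},\tag{1}$$
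where $U_F$ and $U_F^*$ count the real and simulated successes in $F$, and $0/0=0$. MAC is the maximum of the local statistics.

### 2.3 The Algorithm

Let $T_1,\dots,T_B$ be the MAC statistics from $B$ independently simulated samples, and suppose $\log B/\log k\to b\in[0,\infty]$. Algorithm 1 of Jiang (2020) rejects for large values of $\bar T=B^{-1}\sum_iT_i$. Define
$$\Delta(\lambda,\tau)=\begin{cases}\sqrt\lambda+\sqrt\tau,&\lambda\le\tau,\\ \sqrt{2(\lambda+\tau)},&\lambda\ge\tau.\end{cases}$$

**Theorem 2.** *Under Assumptions A and B, for every $b\in[0,\infty]$, the tests $1\{\bar T>c_k\}$ with arbitrary critical values $c_k$ have boundary*
$$\rho_{\rm avg}(\lambda,b)=\Big\{\sqrt2-\Delta\big(\lambda,\min(b/2,1/6)\big)\Big\}^2 .$$

A test $\varphi(T_1,\dots,T_B)\in[0,1]$ is *monotone* if it is nondecreasing in each argument. This covers means, quantiles, maxima, and the Fisher, Simes and Cauchy combinations of p-values, each with any critical value.

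**Theorem 3.** *Under Assumptions A and B, let $b<\infty$ and $\beta=\min(b,3/8)$. The monotone tests have boundary*
$$\rho_{\rm mon}(\lambda,b)=\min_{\sqrt2\le u\le\sqrt{2+2\beta}}\big\{u-\Delta(\lambda,\tau_\beta(u))\big\}^2,$$
*where*
$$\tau_\beta(u)=\min\Big\{\frac{u^2}{3}-\frac12,\ \frac{u^2}{4}+\frac{\beta-1}{2}\Big\}.$$
*It is attained by thresholding $B^{-1}\sum_i(T_i-u^2\log k)_+$ for a minimizing $u$.*

**Corollary 4.**

1. *$\rho_{\rm avg}=\rho^*$ if and only if $\lambda=5/18$ and $b\ge1/3$.*
2. *For $\lambda\le5/18$, $\rho_{\rm mon}=\rho^*$ if and only if $b\ge\min(3/8,\ 3/4-3\lambda/2)$.*
3. *For $\lambda>5/18$ and every finite $b$, $\rho_{\rm mon}=\rho_{\rm avg}>\rho^*$.*

*Proof.* Put $g(u)=u-\Delta(\lambda,\tau_\beta(u))$ and $g_0(u)=u-\Delta(\lambda,u^2/3-1/2)$. Then $g\ge g_0$, with equality exactly when $u^2\le6\beta$. Also $\rho_{\rm avg}=g(\sqrt2)^2$.

We have $\partial\Delta/\partial\tau=1/(2y)$, where $y^2=\max\{\tau,(\lambda+\tau)/2\}$. So $g_0'(u)=1-u/(3y)$ has the sign of $u-u^*$, where $u^*=\min\{3/2,\,3\sqrt{1/2-\lambda}\}$. If $\lambda\le5/18$, then $u^*\ge\sqrt2$, with equality only at $\lambda=5/18$, and substitution gives $g_0(u^*)=\sqrt{\rho^*}$. This proves part 2, and part 1 in this range.

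If $\lambda>5/18$, then $g_0$ is increasing. Where $g\ne g_0$, we have $g'=1-u/(4y)>0$. So $g$ is smallest at $\sqrt2$. Finally, $\sqrt{2\lambda+1/3}+\sqrt{1/2-\lambda}<\sqrt2$ by Cauchy–Schwarz, so $g_0(\sqrt2)>\sqrt{\rho^*}$. ∎

**Remark 1.** Let $b<\infty$, and let $\Gamma$ be any nondecreasing function of $(T_1,\dots,T_B)$. Its p-value under the fitted model differs from its p-value under $\theta_0$ by $o_P(1)$, under both hypotheses (Appendix A.2). So at any fixed level, calibrating the whole procedure by a parametric bootstrap gives the same boundaries without knowledge of $\theta_0$.

## 3 Numerical Results

The numbers below evaluate the theorems; they are not simulations. For a misfit of fixed size, $r$ is proportional to $m$. Ratios of boundaries are therefore ratios of sample sizes.

**Example 1: One wrong site.** For $\lambda=0$, the minimum in Theorem 3 has five phases:
$$\rho_{\rm mon}(0,b)=\begin{cases}(\sqrt{2+2b}-\sqrt b)^2,&0\le b\le1/7,\\ \tfrac32(1-b),&1/7\le b\le1/4,\\ (\sqrt2-\sqrt{b/2})^2,&1/4\le b\le1/3,\\ (\sqrt{6b}-\sqrt{2b-1/2})^2,&1/3\le b\le3/8,\\ 1,&b\ge3/8.\end{cases}$$
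For $b>0$, the average is a best monotone rule exactly when $1/4\le b\le1/3$.

**Example 2: Many wrong sites.** In the two middle columns, $b\ge3/8$.

| $\lambda$ | One sample | Average | Best monotone rule | Best test |
|---|---|---|---|---|
| $0$ | 2 | 1.0120 | 1 | 1 |
| $1/6$ | 0.7003 | 0.3573 | 0.3502 | 0.3502 |
| $5/18$ | 0.4474 | 0.2222 | 0.2222 | 0.2222 |
| $2/5$ | 0.2702 | 0.1222 | 0.1222 | 0.1000 |
| $\uparrow1/2$ | 0.1716 | 0.0673 | 0.0673 | 0 |

## 4 Discussion

Averaging removes the simulation noise, but $\bar T$ still fluctuates with the data, on the scale $k^{-1/6+o(1)}$. A wrong site is seen only through the simulated samples in which it carries the maximum. For $r<2$, these form a fraction $k^{-(\sqrt2-\sqrt r)^2+o(1)}$ of all samples. Equating the two exponents gives the constant in the Introduction.

The results are asymptotic, and the $o(1)$ terms may decay slowly. The proof of the variance bound uses the fitted intercept. We have not treated continuous responses, other choices of locations, or non-monotone rules. Superpolynomial $B$ is covered only for the average.

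## References

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electron. J. Statist.* 9.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* 170.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.

de Klerk, E., Pasechnik, D. V. and Warners, J. P. (2004). On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. *J. Comb. Optim.* 8.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Donoho, D. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Ann. Statist.* 50.

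Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Jiang, H. (2020). A goodness-of-fit test for statistical models. arXiv:2006.08864.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

## Appendix

Put $\delta=k^{-1/5}$. An event is *negligible* if its probability is $O(k^{-a})$ for every $a$. "Whp" means with probability tending to one. We assume $b<\infty$ unless stated otherwise.

### A.1 The Gaussian Form of the MAC Statistic

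Let $\mathcal A$ consist of the nonempty sets of at most $k/2$ sites that are balls centered in $\mathcal X$, or complements of such balls. It has at most $2k^2$ members and contains the singletons. For $F\subset\mathcal X$, let $\bar\pi_F$ be the mean of $\pi_j$ over $F$, and put
$$e_F=\frac{\sqrt v\,1_F}{\sqrt{|F|\bar\pi_F(1-\bar\pi_F)}},\qquad \|x\|_A^2=\langle e_A,x\rangle^2+\langle e_{A^c},x\rangle^2 .$$
By concavity, $|e_F|\le1$. Also $\|x\|_{\{j\}}\ge|x_j|$.

Let $N(x)$ be the maximum of $\|x\|_A$ over $\mathcal A$. Let $N_S(x)$ be the maximum over the sets meeting $S$, and $N^S(x)$ the maximum over the sets avoiding $S$. Write $N_j=N_{\{j\}}$. All of these are 1-Lipschitz seminorms.

Let $\Pi$ be the projection onto the columns of the matrix $\Psi$ with rows $\sqrt{v_j}\,\phi_j^\top$, and let $Q=\mathrm{Id}-\Pi$. Then $\Pi_{jj}\le C/k$, and the intercept gives $Q\sqrt v=0$. For $x$ supported on $S$,
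$$N^S(x)\le Ck^{-1/2}|\langle\sqrt v,x\rangle|\le C|\Pi x|.\tag{A.1}$$

Let $Z,Z',Z'',Z^{(1)},\dots,Z^{(B)}$ be independent standard Gaussian vectors, independent of all signals. Put
$$X=QZ-Z',\qquad M(h)=N(X+Qh).$$
Define $M_i(h)$ in the same way with $Z^{(i)}$ in place of $Z'$. We write $P'$ and $E'$ for conditioning on $Z$ and the signals.

**Lemma A.1.** *Under $H_1$ there is a coupling in which $\max_i|\sqrt{2T_i}-M_i(h)|\le\delta$ outside a negligible event. The same holds with $h=0$ under the working model, uniformly for $|\theta-\theta_0|\le n^{-1/2}\log k$.*

*Proof.* Fix a small $\epsilon>0$ and ignore negligible events. Both responses occur at every site, so every ball occurs in (1). The ball $\mathcal X$ can be dropped, because merging cells cannot increase the statistic.

Let $y_j=(U_{\{j\}}-m\pi_j)/\sqrt{mv_j}$, and define $y^*$ likewise from the $i$th simulated sample. Put $\bar y_j(\theta)=\sqrt{m/v_j}\,\{\pi_j(\theta)-\pi_j\}$. Taylor's formula gives $|Q\bar y(\theta)|\le C\sqrt n\,|\theta-\theta_0|^2$.

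The score at $\theta_0$ is $\sqrt m\,\Psi^\top y$, which has norm $O(k^\epsilon\sqrt n)$. The log-likelihood is concave, with curvature of order $n$ near $\theta_0$. Hence $|\hat\theta-\theta_0|\le Ck^\epsilon n^{-1/2}$, and likewise $\hat\theta-\theta_0=O_P(n^{-1/2})$. The likelihood equation is $\Pi y=\Pi\bar y(\hat\theta)$, so
$$y-\bar y(\hat\theta)=Qy-Q\bar y(\hat\theta).$$

Consider a standardized binomial variable with success probability in $[c,1-c]$. Its quantile coupling with a standard normal has $L^q$ error at most $C_qm^{-1/2}$, for every $q$ (Bobkov, 2018). Thus
$$y=E(y\mid h)+Z+\zeta,\qquad y^*=\bar y(\hat\theta)+Z^{(i)}+\zeta^*.$$
The coordinates of $\zeta$ given $h$, and of $\zeta^*$ given the data, are independent and centered, with $L^q$ norms at most $C_qk^\epsilon m^{-1/2}$. Apply Rosenthal's inequality to $\langle Qe_F,\zeta\rangle$ and $\langle e_F,\zeta^*\rangle$, with $q$ arbitrarily large. A union bound over $F$ and $i$ gives
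$$N\big(y-y^*-Q(Z+h)+Z^{(i)}\big)\le k^{3\epsilon}m^{-1/2}.$$
Finally, $|\tilde\pi_F-\bar\pi_F|\le k^{2\epsilon}m^{-1/2}$ and $M_i(h)\le k^\epsilon$. By (1), the total error is at most $Ck^{3\epsilon-1/4}\le\delta$. ∎

Call a random vector *tame* if it is centered and has the law of a 1-Lipschitz image of a standard Gaussian vector. For example, $X/\sqrt2$ is tame. All sets of sites below are independent of the Gaussian vectors.

**Lemma A.2.**

*(a) Uniformly over tame $\xi$, sites $j$ and bounded $x\ge0$, we have $EN_j(\xi)=o(\omega)$ and $P\{N_j(\xi)\ge x\omega\}\le k^{-x^2+o(1)}$.*

*(b) Whp, a $(\lambda,r)$-signal satisfies $|\Pi h|\le k^{-1/4}$, $N^J(Qh)\le Ck^{-1/4}$ and $N(Qh)\le\sqrt r\,\omega+1$.*

*(c) If $|S|\le\sqrt k$, then outside a negligible event*
$$\sqrt2\omega-1\le N^S(X)\le N(X)\le\log k,\qquad |N^S(X)-N^S(X1_{S^c})|\le\delta.$$

*Proof.* (a) Let $\mathcal U_j(l)$ be the union of the members of $\mathcal A$ that contain $j$ and have at most $l$ sites. Any such ball lies within distance $Cl^{1/p}$ of $j$. If the complement of a ball contains $x$, it contains the box between $x$ and some corner. So each point $x$ of such a complement has $\prod_i\min(x_i,k^{1/p}+1-x_i)\le l$. It follows that $|\mathcal U_j(l)|\le Cl\log^pk$.

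Balls and their complements form a VC class. In the metric $|A\triangle A'|^{1/2}$, those inside $\mathcal U_j(l)$ have covering number at most $(C\log^pk/\eta^2)^C$ at radius $\eta\sqrt l$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Dudley's entropy bound gives
$$E\max_{A\ni j,\ l/2<|A|\le l}|\langle e_A,\xi\rangle|\le C\sqrt{\log\log k}.$$
By Gaussian concentration, maximizing over the $O(\log k)$ dyadic values of $l$ preserves this order. The sets $A^c$ have at least $k/2$ sites and contribute $O(1)$ by the same entropy bound. Concentration then gives the tail bound.

(b) We have $E|\Pi h|^2=k^{\lambda-1+o(1)}$. With (A.1), this gives the first two claims. Put $l=k^{1/2-\lambda}$. The expected number of distinct $j,j'\in J$ with $j'\in\mathcal U_j(l)$ tends to zero. So whp each set with $|A|\le l$ contains at most one point of $J$, and $|\langle e_A,h\rangle|\le\sqrt r\,\omega$. By Chernoff's bound, whp $|A\cap J|\le C(k^{\lambda-1}|A|+\log k)$ for all $A$. So $\langle e_A,h\rangle=o(1)$ when $|A|>l$. Also $\langle e_{A^c},h\rangle=o(1)$.

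(c) There are at least $k/2$ independent variables $Z_j-Z_j'$ with $j\notin S$. Each exceeds $\sqrt2\omega-1/2$ with probability at least $e^{c\omega}/k$, and the event $\|\Pi Z\|_\infty>1/2$ is negligible. This gives the lower bound. The upper bound is a union bound. The last claim follows from (A.1), since $k^{-1/2}\langle\sqrt v,X1_S\rangle$ is centered Gaussian with variance $O(k^{-1/2})$. ∎

Define
$$I(\lambda,D)=\min_{0\le x\le\sqrt\lambda}\{x^2-\lambda+(D-x)_+^2\}=\begin{cases}D_+^2/2-\lambda,&D\le2\sqrt\lambda,\\(D-\sqrt\lambda)^2,&D\ge2\sqrt\lambda.\end{cases}$$
This function is continuous, is strictly increasing in $D\ge0$, and satisfies $I(\lambda,\Delta(\lambda,\tau))=\tau$. Put $w(u)=I(1,u)$, which equals $u^2/2-1$ for $0\le u\le2$.

The next lemma shows that the upper tail bound survives conditioning on a symmetric convex event, however unlikely that event is. This lets us handle rules that look at the smallest $T_i$.

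**Lemma A.3.** *Fix $\lambda\in[0,1]$ and $D$.*

*(a) Let $|S|\le k^{\lambda+o(1)}$. For each $j\in S$, let $\mathcal K_j$ be a family of at most $k^{o(1)}$ closed symmetric convex sets with nonempty interior, independent of $(Z,Z')$. Then*
$$\sum_{j\in S}\max_{K\in\mathcal K_j}P'\{N_j(X)\ge D\omega\mid X\in K\}\le k^{-I(\lambda,D)+o_P(1)}.$$
*If $D>\sqrt\lambda$, the largest term is $o_P(1)$.*

*(b) If $|S|=k^{\lambda+o(1)}$ and the signs $\sigma_j$ are independent of $(Z,Z')$, then*
$$P'\{\max_{j\in S}\sigma_jX_j\ge D\omega\}\ge k^{-I(\lambda,D)_+-o_P(1)}.$$

*Proof.* (a) By Caffarelli's (2000) contraction theorem, the law $\mathcal N(z,\mathrm{Id})$ conditioned on a convex set $K$ is a 1-Lipschitz image of a standard Gaussian. Let $\mu_K(z)$ be its mean. The Jacobian of $\mu_K$ is the covariance matrix of this law, which has norm at most one. Since $K$ is symmetric, $\mu_K$ is odd. Therefore $\mu_K(QZ)$ is tame. Given $Z$ and $\{X\in K\}$, the vector $X-\mu_K(QZ)$ is also tame.

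Put $\Lambda_j=\max_{K\in\mathcal K_j}N_j(\mu_K(QZ))/\omega$. By Lemma A.2(a), the $j$th term is at most $k^{-(D-\Lambda_j)_+^2+o(1)}$, and $P(\Lambda_j\ge x)\le k^{-x^2+o(1)}$. Fix $\epsilon>0$. Whp every $\Lambda_j$ is at most $\sqrt\lambda+\epsilon$. By Markov's inequality, whp for each $x$ in a finite $\epsilon$-grid, at most $k^{\lambda-x^2+\epsilon}$ sites have $\Lambda_j\ge x$. Sum over the grid and let $\epsilon\downarrow0$.

(b) Note that $\|\Pi Z\|_\infty=O_P(1)$. For $0\le x<\sqrt\lambda$, there are $k^{\lambda-x^2+o_P(1)}$ sites in $S$ with $\sigma_jZ_j\ge x\omega$. Under $P'$ they reach $D\omega$ independently, each with probability at least $k^{-(D-x)_+^2-o_P(1)}$. Optimize over $x$. If $\lambda=0$, use a single site. ∎

**Lemma A.4.** *Let $|S|\le\sqrt k$, $W=N^S(X)$ and $G(t)=P'(W\le t)$.*

*(a) For fixed $u\ge\sqrt2$, uniformly in $t\ge u\omega-3$ and $0<\eta\le1$,*
$$G(t-\eta)\ge G(t)\{1-\eta k^{-w(u)+o_P(1)}\}.$$

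*(b) If $|S'|\le k^{\lambda+o(1)}$ and $D$ is fixed, then uniformly in $t\ge\sqrt2\omega-3$,*
$$P'\{N_{S'}(X)\ge D\omega\mid W\le t\}\le k^{-I(\lambda,D)+o_P(1)}.$$

*Proof.* (a) Since $W$ is convex in $Z'$, Prékopa's theorem shows that $H=-\log G$ is convex. It is also nonnegative and nonincreasing. So $H(t-\eta)-H(t)\le\eta H(u\omega-5)$.

Order the sites. Let $q_j$ be the $P'$-probability that $N_j(X)>(u-\epsilon)\omega$, given that this fails at all earlier sites. The conditioning set is symmetric and convex. Lemma A.3(a) with $\lambda=1$ gives, whp,
$$H(u\omega-5)\le-\sum_j\log(1-q_j)\le2k^{-w(u-\epsilon)+o_P(1)}.$$
Let $\epsilon\downarrow0$.

(b) Whp $G(2\omega)\ge1/2$. So by (a), there is a deterministic grid of $k^{o(1)}$ points in $[\sqrt2\omega-3,\infty]$ such that whp $G$ at most doubles between neighbors. Apply Lemma A.3(a) to the sets $\{x:N^S(x)\le t\}$ with $t$ in the grid. Rounding $t$ up costs a factor of at most $2$. ∎

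### A.2 Proofs

Fix $u\in[\sqrt2,2]$ and let $f(x)=(x_+^2-u^2\omega^2)_+/2$. When $u=\sqrt2$, we also allow $f(x)=x_+^2/2$. Write $w=w(u)$ and $R=B^{-1}\sum_if(M_i(0)+\delta)$.

**Lemma A.5.**

*(a) $\operatorname{Var}R\le k^{1-2u^2/3+o(1)}+k^{-b-w+o(1)}$.*

*(b) Let $h$ be a $(\lambda,r)$-signal, and let $I(\lambda,u-\sqrt r)_+<\kappa<\min(b,1/5+w)$. Then whp*
$$B^{-1}\sum_if(M_i(h)-\delta)\ge R+k^{-\kappa}.$$

*Proof.* Outside a negligible event, the values of $f$ and $f'$ at $M(0)+\delta$ are at most $k^{o(1)}$, and they vanish unless $M(0)\ge u\omega-1$. For $f=x_+^2/2$, this uses Lemma A.2(c). All moments of $M(0)$ are at most $k^{o(1)}$, so negligible events do not affect the expectations below.

(a) By Lemma A.2(a), $P\{M(0)\ge u\omega-1\}\le k^{-w+o(1)}$. Hence $E\operatorname{Var}(R\mid Z)\le k^{-b-w+o(1)}$.

Since $Q\sqrt v=0$, the vector $Qe_{A^c}$ is a bounded multiple of $Qe_A$ for every $A\in\mathcal A$. Let $\hat A$ be a set attaining $N(X)$. The gradient of $E'R$ with respect to $Z$ is then $QE'(\psi e_{\hat A})$, for a scalar $\psi$ with $|\psi|\le Cf'(M(0)+\delta)$. The $j$th coordinate of $e_{\hat A}$ is at most $1\{j\in\hat A\}$. The Gaussian Poincaré inequality gives, up to a negligible term,
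$$\operatorname{Var}E'R\le k^{o(1)}\sum_jP\{N_j(QZ-Z')\ge u\omega-1,\ N_j(QZ-Z'')\ge u\omega-1\}.$$
The sum of the two seminorms is a $\sqrt6$-Lipschitz function of $(Z,Z',Z'')$, with mean $o(\omega)$. So each probability is at most $k^{-2u^2/3+o(1)}$.

(b) Define
$$\mathcal G=\Big\{N^J(X)\le(u+\epsilon)\omega,\ \max_{j\in J}\sigma_jX_j\ge(u-\sqrt r+3\epsilon)\omega\Big\},$$
$$\ell=f(M(0)+\delta)-f(N^J(X)-2\delta)\ge0.$$
By Lemma A.2(b), $M(h)\ge N^J(X)-\delta$. On $\mathcal G$, also $M(h)\ge(u+3\epsilon)\omega-1$. Therefore
$$f(M(h)-\delta)\ge f(M(0)+\delta)+1_{\mathcal G}-\ell.$$
Splitting according to whether $M(0)=N^J(X)$ gives
$$E\ell\le k^{o(1)}(\delta k^{-w}+k^{\lambda-u^2/2})=o(k^{-\kappa}).$$
Under $P'$, the variable $N^J(X1_{J^c})$ is independent of $X1_J$. Lemmas A.2 and A.3(b) therefore give $P'(\mathcal G)\ge k^{-\kappa+\epsilon}$ whp, for small $\epsilon$. As $\kappa<b$, the number of replicates in which $\mathcal G$ occurs is whp at least half its conditional mean. Apply Markov's inequality to the average of $\ell$. ∎

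**Proof of the upper bounds in Theorems 2 and 3.** Let $\sqrt r>u-\Delta(\lambda,\tau)$, where $\tau=\tau_\beta(u)$. For the average, take $u=\sqrt2$ and $f=x_+^2/2$.

If $b>0$, choose $\kappa$ with $I(\lambda,u-\sqrt r)_+<\kappa<\tau$. We have $\tau\le b$ and $\tau\le1/6+2w/3$, so Lemma A.5(b) applies. Also $\operatorname{Var}R\le k^{-2\tau+o(1)}$. By Lemma A.1, the critical value $ER+k^{-\kappa}/2$ makes both errors tend to zero.

If $b=0$, then $u=\sqrt2$ and $\sqrt r+\sqrt{2\lambda}>\sqrt2$. By Lemma A.2, $M(0)^2/\omega^2\to2$ in $L^1$. On the other hand, $M(h)\ge(\sqrt r+\sqrt{2\lambda}-o_P(1))\omega$. This separates the two hypotheses for either choice of $f$. ∎

**Proof of Lemma 1.** The argument is standard. Generate $J$ by drawing $s=\lceil k^\lambda\rceil$ random disjoint blocks of size $\lfloor k/s\rfloor$, and then one site from each block. Condition on the blocks.

For $1<t\le2$, a Taylor expansion shows that the likelihood ratio of one site has $t$th moment at most $k^{rt(t-1)+o(1)}$. The von Bahr–Esseen inequality states that $E|\sum\xi_i|^t\le2\sum E|\xi_i|^t$ for independent centered $\xi_i$. Together with $(\sqrt x-1)^2\le|x-1|^t$, it bounds the squared Hellinger distance by
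$$k^{\lambda+(1-\lambda)(1-t)+rt(t-1)+o(1)}.$$
For $r<\rho^*$, the exponent is negative at $t=\min\{2,1/(1-\sqrt\lambda)\}$, or at $t$ near $1$ if $\lambda=0$. The same calculation applies to Gaussian observations, and gives
$$d_{\rm TV}(Z+h,Z)\to0\quad\text{if } r<1/2-\lambda.\tag{A.2}$$

For $\lambda\le1/4$, the upper bound just proved attains $\rho^*$ with $u=3/2$ and $b=3/8$. For $\lambda>1/4$, count the sites with $|y_j|>x\omega$, where $x=2\sqrt{\rho^*}$. By binomial moderate deviations, the null variance is $k^{1-x^2+o(1)}$, and $J$ adds $k^{\lambda-(x-\sqrt r)_+^2+o_P(1)}$ to the count. This exceeds the standard deviation by a power of $k$ when $r>\rho^*$. ∎

**Proof of the lower bound in Theorem 2.** Put $\tau=\min(b/2,1/6)$ and $\Xi(h)=(2B)^{-1}\sum_iM_i(h)^2$. As $r<\rho_{\rm avg}$, there are $\epsilon,\gamma>0$ with
$$\tau+3\gamma<\min\{1/5,\ I(\lambda,\sqrt2-\sqrt r-\epsilon)\}.$$
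By Lemma A.2, $|M(h)-M(0)|\le\delta$ unless $N_J(X)\ge(\sqrt2-\sqrt r-\epsilon)\omega$ or a negligible event occurs. Lemma A.3(a) with $K=\mathbb R^k$ then gives $E'|M(h)^2-M(0)^2|\le k^{-\tau-3\gamma}$ whp. Hence $\bar T=\Xi(0)+o_P(k^{-\tau-2\gamma})$ under both hypotheses. It remains to show that
$$\sup_xP\{|\Xi(0)-x|\le k^{-\tau-2\gamma}\}\to0.\tag{A.3}$$

*Case $b\le1/3$.* Put $\eta=k^{-\gamma/2}$ and $\eta'=\sqrt B\,k^{-\gamma}$. By Lemmas A.2(c) and A.4(a) with $S=\emptyset$, the variable $M(0)^2/2$ falls in an interval of length $\eta$ with $P'$-probability $o_P(1)$, uniformly over intervals. The event in (A.3) confines $B\,\Xi(0)$ to an interval of length $\eta'$. If $\eta'\le\eta$, condition on all summands but one. Otherwise, the Kolmogorov–Rogozin inequality (Petrov, 1995) bounds the probability by $C\eta'/(\eta\sqrt B)\to0$.

*Case $b>1/3$.* Let $h'$ be a $(5/18-\gamma/2,\ 2/9)$-signal. Its exponent $I$ at $u=\sqrt2$ is $1/6+\gamma/2$. By Lemma A.5(b), whp $\Xi(h')\ge\Xi(0)+k^{-1/6-\gamma}$. By (A.2), uniformly in $x$,
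$$P\{\Xi(0)\ge x\}\le P\{\Xi(0)\ge x+k^{-1/6-\gamma}\}+o(1).$$
This gives (A.3).

*Case $b=\infty$.* Since $0\le T_i\le2n$, keeping only a polynomial number of replicates, at least $n^2k^2$, changes $\bar T$ by $O_P(1/k)$. This affects neither the upper nor the lower bound. ∎

**Proof of the lower bound in Theorem 3.** Let $0\le r<\rho_{\rm mon}$, and write $\mathbf M=(M_1,\dots,M_B)$. By Lemma A.1, it suffices to show that
$$E\varphi(\mathbf M(h)+\delta)\le E\varphi(\mathbf M(0)-\delta)+o(1),\tag{A.4}$$
uniformly over nondecreasing $\varphi:\mathbb R^B\to[0,1]$. At each level $u\omega$, we dominate the effect of $h$ by an undetectable change, either of the data or of the law of the replicates.

*Step 1: exponents.* Put $\bar u=\Delta(1,b)$ and
$$\chi(u)=\begin{cases}u^2/3-1/2,&u\le3/2,\\(u-1)^2,&u\ge3/2,\end{cases}\qquad \tau(u)=\min\Big\{\chi(u),\frac{b+w(u)}2\Big\}.$$
For $u\ge\sqrt2$, direct calculation gives $w\le\chi\le w+1/6$ and $\chi(u)<I(1/2,u)$. In particular, $\tau(\bar u)=b$.

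We claim that $I(\lambda,u-\sqrt r)>\tau(u)$ on $[\sqrt2,\bar u]$. If $b\le3/8$, then $\tau=\tau_\beta$ there, and the claim restates $r<\rho_{\rm mon}$. If $b>3/8$, the hypothesis gives $u-\sqrt r>\Delta(\lambda,\chi(u))$ for $u\le3/2$. This extends to all larger $u$, because $\Delta(\lambda,y^2)$ is 1-Lipschitz in $y$.

By compactness, there is $\gamma>0$ such that
$$\min\{I(\lambda,u-\sqrt r),\ I(1/2,u),\ 1/5+w(u)\}\ge\tau(u)+4\gamma\quad\text{on }[\sqrt2,\bar u].\tag{A.5}$$
Take $\epsilon$ small relative to $\gamma$, and a grid $\sqrt2=u_0<\dots<u_L=\bar u$ of mesh at most $\epsilon$. Put $a_l=k^{-\tau(u_l)-2\gamma}$. Call $l$ a *data level* if $\tau(u_l)=\chi(u_l)$, and a *simulation level* otherwise.

*Step 2: changing the data.* Put $r_l=\min(u_l/3,1/2)^2$, so that $I(1/2-r_l,\ u_l-\sqrt{r_l})=\chi(u_l)$. Let $h'$ be a sum of independent $(1/2-r_l-\epsilon,\ r_l)$-signals, one for each $l$. Their supports are disjoint whp. By (A.2) and the triangle inequality,
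$$d_{\rm TV}(\mathbf M(h'),\mathbf M(0))\to0.\tag{A.6}$$

Let $S$ be the union of $J$ and these supports, so that $|S|\le\sqrt k$. Take $W$ and $G$ as in Lemma A.4. The statements that follow hold whp over $Z,h,h'$.

Let $\nu$ be the $P'$-law of $M(h')-\delta$, with distribution function $F$. Put $V=\max_{j\in S}|X_j+h'_j|-1$. By Lemma A.2(b),
$$M(h')-\delta\ge\max(W-2\delta,\ V).$$
Under $P'$, $V$ is independent of $N^S(X1_{S^c})$. So Lemma A.2(c) gives, uniformly in $t$,
$$F(t)\le G(t+4\delta)\,P'(V\le t)+o(1/B).\tag{A.7}$$
Apply Lemma A.3(b) to the $l$th signal and to $S^c$. It gives
$$P'(V>u_l\omega)\ge k^{-\chi(u_l)-\gamma},\qquad q_l:=1-F(u_l\omega)\ge k^{-w(u_l)-\gamma}.\tag{A.8}$$

*Step 3: changing the law of the replicates.* With sums taken over the simulation levels, put
$$\tilde\nu=\Big(1-\sum_la_l\Big)\nu+\sum_la_l\,\nu\big(\cdot\mid(u_l\omega,\infty)\big).$$
At these levels $2\tau(u_l)=b+w(u_l)$. So the chi-squared divergence of $\tilde\nu$ from $\nu$ is at most $C\sum_la_l^2/q_l\le Ck^{-b-3\gamma}$. Hence
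$$d_{\rm TV}(\tilde\nu^{\otimes B},\nu^{\otimes B})\to0.\tag{A.9}$$

For real $t$, let $l(t)$ be the least $l$ with $t<u_l\omega$, or $L$ if there is none. The distribution function $\tilde F$ of $\tilde\nu$ satisfies $\tilde F\le F$ and
$$\tilde F(t)\le G(t+4\delta)(1-a_{l(t)})+o(1/B).\tag{A.10}$$
Indeed, for $t\ge\bar u\omega$ this follows from (A.7) and $a_L=o(1/B)$. Otherwise, at a data level it follows from (A.7) and (A.8). At a simulation level it follows from (A.7) and $\tilde F(t)\le(1-a_{l(t)})F(t)$.

*Step 4: the alternative.* Let $F_1$ be the $P'$-distribution function of $M(h)+\delta$. Take $t\ge\sqrt2\omega-2$ and $l=l(t)$, so that $t\ge(u_l-\epsilon)\omega$. By Lemma A.2(b), $M(h)+\delta\le t$ whenever $W\le t-2\delta$ and neither of the events
$$\{N_S(X)\ge(u_l-2\epsilon)\omega\},\qquad\{N_J(X)\ge(u_l-\sqrt r-2\epsilon)\omega\}$$
occurs. By Lemma A.4(b) and (A.5), each has probability $o(a_l)$ given $W\le t-2\delta$. By Lemma A.4(a) and (A.5), $G(t-2\delta)\ge G(t+4\delta)(1-o(a_l))$. Therefore
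$$F_1(t)\ge G(t+4\delta)(1-a_l).$$
For $t<\sqrt2\omega-2$, Lemma A.2(c) gives $G(t+4\delta)=o(1/B)$. With (A.10), we obtain $F_1\ge\tilde F-\eta$ everywhere, for some $\eta=o(1/B)$.

*Step 5: coupling.* For uniform $U$, the variable $F_1^{-1}((U-\eta)\bmod1)$ has distribution function $F_1$. It is at most $\tilde F^{-1}(U)$ whenever $U>\eta$. Use this coupling independently in the $B$ coordinates, and then apply (A.9):
$$E'\varphi(\mathbf M(h)+\delta)\le\int\varphi\,d\tilde\nu^{\otimes B}+o(1)\le E'\varphi(\mathbf M(h')-\delta)+o(1).$$
Taking expectations and using (A.6) proves (A.4). ∎

**Proof of Remark 1.** Apply (A.4) with $r=0$. By Lemma A.1,
$$\sup_x|P_\theta(\Gamma\ge x)-P_{\theta_0}(\Gamma\ge x)|\to0,$$
uniformly for $|\theta-\theta_0|\le n^{-1/2}\log k$. Under both hypotheses, $\hat\theta$ lies in this ball whp. ∎
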